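# THE METHOD OF SUBSPACE CORRECTIONS IN W-CYCLE ORDER FOR NONSYMMETRIC COERCIVE FORMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive subspace corrections for a bounded coercive form, not necessarily symmetric, on finitely many closed subspaces with dense sum. The subspaces are visited in the order of a W-cycle. In two cases we prove that the method converges and that the number of cycles needed to halve the error is equivalent to one plus a weighted sup-inf constant of additive type. In the first case the form is arbitrary, the subspace solvers are sufficiently damped, and their sector angle plus that of the form is less than $\pi/2$. In the second the skew part of the form is small, and the pre- and post-solvers are nearly adjoint and satisfy the usual energy condition; exact solvers are allowed. All constants and thresholds are independent of the subspaces and of their number. No such theorem holds for a single sweep or for the V-cycle.

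## 1. INTRODUCTION

A successive subspace correction method solves a variational problem by reducing the residual on one subspace after another. Gauss–Seidel, multiplicative Schwarz and multigrid iterations are of this kind. For a symmetric positive definite form, Xu and Zikatanov [19] determined the norm of the error operator exactly. Its square is $c_0/(1+c_0)$, where $c_0$ is a sup-inf over decompositions. Their identity holds for every family of closed subspaces whose sum is the whole Hilbert space, and each of its hypotheses on the solvers concerns a single subspace.

The algorithm in [19] is formulated for nonsymmetric forms too, but the identity requires every correction to be nonexpansive. In the energy norm this forces each subspace to be invariant under the skew part of the form (see §2.1). We therefore ask the following question. *Is there a successive method for nonsymmetric forms whose rate is governed by a sup-inf for every decomposition, under hypotheses that involve neither the number of subspaces nor their mutual position?*

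For the sweep of [19] and for its symmetrization, the V-cycle, the answer is no (Proposition 2.2). For the W-cycle it is yes. Let $V_0,\dots,V_J$ be closed subspaces with dense sum, let $P_0$ be the exact solver on $V_0$, and let $T_j,T_j'$ be solvers on $V_j$. Set

$$E_0=I-P_0,\qquad E_j=(I-T_j')\,E_{j-1}^2\,(I-T_j),\qquad E=E_J. \tag{1.1}$$

Our main result (Theorem 4.2) is the two-sided estimate

$$\inf\{n\ge1:\|E^n\|\le\tfrac12\}\ \simeq\ 1+\sup_{\|v\|=1}\ \inf_{\sum_{j=0}^J v_j=v}\ \sum_{j=1}^J2^{j-J}\operatorname{Re}a(\bar T_j^{-1}v_j,v_j), \tag{1.2}$$

where $\|v\|^2=\operatorname{Re}a(v,v)$ and $\bar T_j=T_j+T_j'-T_j'T_j$. It is proved under either of the hypotheses (H1), (H2) of §4.1.

The first hypothesis covers *every* coercive form, for example with symmetric solvers damped by a factor that depends only on the sector angle of $a$. The second needs no damping but requires near symmetry. With exact solvers it asks only that the skew part be at most an absolute constant times the symmetric part, and (1.2) becomes

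$$\inf\{n\ge1:\|E^n\|\le\tfrac12\}\ \simeq\ 1+\sup_{\|v\|=1}\ \inf_{\sum_{j=0}^J v_j=v}\ \sum_{j=1}^J2^{j-J}\|v_j\|^2 \tag{1.3}$$

with absolute constants. No term on the right couples two subspaces. Thus no strengthened Cauchy–Schwarz inequality is needed, and the factor $K_1$ in the bound $c_0\le K_0K_1$ of [19, §4.5] has no counterpart.

Earlier multilevel theory for nonsymmetric problems follows two main lines. One treats the nonsymmetric terms as a lower order perturbation and requires a sufficiently fine coarsest mesh; see Bank [3], Mandel [14], Bramble, Pasciak and Xu [6], Bramble, Kwak and Pasciak [4], and, for Schwarz methods, Cai and Widlund [8]. The other derives W-cycle convergence from an approximation property and sufficiently many smoothing steps; see Hackbusch [12] and Manteuffel and Southworth [15]. The abstract Schwarz theory of Feng and Lorton [10] assumes stable decompositions and bounds on the interaction of the subspaces.

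In the symmetric case, Bramble and Pasciak [5] proved uniform W-cycle convergence with one smoothing step under partial regularity. Griebel and Oswald [11] bounded the successive method in terms of the parallel one, with a loss logarithmic in $J$. The idea that extra recursive calls can offset level-dependent constants is that of Axelsson and Vassilevski [1]; see also [18]. To our knowledge, no earlier published result gives convergence of a successive method for all coercive forms and all decompositions with damping independent of the decomposition.

The estimate (1.2) is an equivalence rather than an identity. We do not determine the best thresholds, and we do not treat indefinite forms. The W-cycle calls level $j$ exactly $2^{J-j}$ times, so it is economical only when the subspaces become cheaper as $j$ decreases, as they do in multigrid.

Section 2 describes the method and the counterexamples. Section 3 contains a lemma on powers of Ritt operators. The main theorem is proved in §4. In §5 it is applied to multigrid with measurable coefficients and an arbitrary coarsest mesh.

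## 2. MSC: Subspace corrections in W-cycle order

### 2.1. The form and the subspace solvers

Let $V\ne\{0\}$ be a complex Hilbert space; real problems are included by complexification. Let $a$ be a bounded coercive sesquilinear form. We seek $u\in V$ with

$$a(u,v)=\langle f,v\rangle\qquad\forall v\in V.$$

The Hermitian part of $a$ is used as the inner product $(\cdot,\cdot)$. Then, for some $\theta\in[0,\pi/2)$,

$$a(u,v)=(Au,v),\qquad A=I+N,\qquad N^*=-N,\qquad\|N\|\le\tan\theta. \tag{2.1}$$

Thus $\operatorname{Re}a(v,v)=\|v\|^2$, $|\arg a(v,v)|\le\theta$ and $\|A\|\le\sec\theta$. We put $\arg0=0$, and $\operatorname{Re}X=(X+X^*)/2$ for an operator $X$.

Let $J\ge1$, and let $V_0,\dots,V_J$ be closed subspaces with dense sum. They need not be nested, and $V_0=\{0\}$ is allowed. Let $\Pi_j$ be the orthogonal projection onto $V_j$. The Galerkin projection $P_j$ onto $V_j$ is defined by $a(P_jv,w)=a(v,w)$ for $w\in V_j$, and $\|P_j\|\le\sec\theta$.

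For $j\ge1$ let $a_j(u,v)=(B_ju,v)$ and $a_j'(u,v)=(B_j'u,v)$ be bounded coercive forms on $V_j$. Define

$$R_j=B_j^{-1}\Pi_j,\quad R_j'=B_j'^{-1}\Pi_j,\quad T_j=R_jA,\quad T_j'=R_j'A,\quad T_j^\dagger=R_j^*A^*.$$

The solvers are called *exact* if $a_j=a_j'=a$, in which case $T_j=T_j'=P_j$.

The kernel of $T_j$ is $(A^*V_j)^\perp$. Under the assumptions of [19, Lemma 4.1] it equals $V_j^\perp$, which means $NV_j\subset V_j$. This is the restriction mentioned in the introduction.

With $D_j=B_j+B_j'-\Pi_jA|_{V_j}$ we have

$$\bar T_j=\bar R_jA,\qquad \bar R_j=R_j+R_j'-R_j'AR_j=R_j'D_jR_j .$$

Under our hypotheses $D_j$ will be invertible. Then $\bar B_j=B_jD_j^{-1}B_j'$ is the inverse of $\bar R_j$ on $V_j$, and for $u,v\in V_j$ we write

$$\bar a_j(u,v)=(\bar B_ju,v)=a(\bar T_j^{-1}u,v),\qquad\|v\|_j^2=\operatorname{Re}\bar a_j(v,v). \tag{2.2}$$

### 2.2. The algorithm

To *correct $u$ on $V_j$ with a form $b$* means to add to $u$ the element $e\in V_j$ that satisfies $b(e,w)=\langle f,w\rangle-a(u,w)$ for all $w\in V_j$.

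**Algorithm 2.1** (W-cycle). One iteration is a call of $\mathrm W(J)$.

> $\mathrm W(0)$: correct $u$ on $V_0$ with $a$.
>
> $\mathrm W(j)$, $j\ge1$: correct $u$ on $V_j$ with $a_j$; call $\mathrm W(j-1)$ twice; correct $u$ on $V_j$ with $a_j'$.

The error operator of $\mathrm W(j)$ is $E_j$ from (1.1). A single recursive call gives the V-cycle. The *sweep* of [19] has the error operator $(I-T_J)\cdots(I-T_1)$.

### 2.3. The role of the order

The next proposition shows that the sweep and the V-cycle admit no threshold independent of $J$. It also shows that $c_0$ is not equivalent to any expression that, like the right side of (1.3), is stable under a change to an equivalent norm.

**Proposition 2.2.**

1. *For every $\theta\in(0,\pi/2)$ there are a form satisfying (2.1) and spanning subspaces, in dimension at most four, for which the sweep has spectral radius greater than one. The same is true of the V-cycle. The solvers may be taken exact, or equal to $a_j=a_j'=\omega^{-1}(\cdot,\cdot)$ with any prescribed $\omega\in(0,2\cos^2\theta)$.*
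2. *For every $\varepsilon>0$ there are spanning subspaces of $\mathbb R^3$ and two inner products, equivalent within the factor $1+\varepsilon$, such that the sweep with exact solvers has $c_0<\varepsilon$ for one and $c_0>1/\varepsilon$ for the other.*

*Proof.* (1) Given a subspace $M_j$, take $V_j=\{v:a(m,v)=0\ \forall m\in M_j\}$. Then $(I-P_j)x$ is the element $y\in M_j$ with $a(m,y)=a(m,x)$ for all $m\in M_j$. The $V_j$ span if $\bigcap M_j=\{0\}$.

On $\mathbb R^2$ let $e(t)=(\cos t,\sin t)$, and define $A_\pm$ by $A_\pm e(t)=e(t)\pm\tan\theta\,e(t+\pi/2)$. If $M_j=\mathbb Re(t)$, then

$$(I-P_j)e(t+\varphi)=\mu_\pm(\varphi)e(t),\qquad\mu_\pm(\varphi)=\cos\varphi\pm\tan\theta\sin\varphi.$$

With $A_+$ and $M_j=\mathbb Re(-j\pi/J)$, the sweep has the eigenvalue $-\mu_+(\pi/J)^J$. For large $J$ we have $\mu_+(\pi/J)>1$.

For the V-cycle take $A_+\oplus A_-$. Let $M_j=\mathbb Re(j\theta)\oplus\mathbb Re(j\theta)$ for $0<j<J$, and $M_j=\mathbb R\,(e(j\theta),e(j\theta))$ for $j=0,J$. Following the generator of $M_J$ down to level $0$ and back gives the eigenvalue

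$$\tfrac14\big(\mu_+(\theta)^J+\mu_-(\theta)^J\big)^2 .$$

For even $J$ this is at least $\frac14\sec^{2J}\theta$, which exceeds one when $J$ is large.

If $\omega<2\cos^2\theta$, then $I-\omega\Pi_jA$ is a strict contraction on $V_j$, so $(I-\omega\Pi_jA)^n\to I-P_j$. Repeating each $V_j$, $j\ge1$, on sufficiently many consecutive levels gives the damped examples.

(2) Let $(u,v)_s=u_1v_1+u_2v_2+s^2u_3v_3$ and $\nu(t)=(\cos t,\sin t,1)$. Take, in this order, the plane $\operatorname{span}\{\nu(0),e_3\}$, the lines $\mathbb R\nu(2\pi j/n)$ for $0\le j\le ln$, and the plane $\operatorname{span}\{\nu(0),e_2\}$.

The orthogonal complements of the lines are the tangent planes of the unit sphere along a circle of latitude. In the east–north frames, the projection from one of these planes to the next is a rotation through $2\pi\gamma/n$ up to $O(n^{-2})$, where $\gamma=s/\sqrt{1+s^2}$. This is the rotation of Foucault's pendulum. The first factor of the sweep projects onto the east direction and the last onto the north direction. Hence the norm of the sweep tends to $|\sin2\pi l\gamma|$ as $n\to\infty$.

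This limit is $0$ for $\gamma=\frac12$ and $1$ for $\gamma=\frac12+\frac1{4l}$. Choose first $l$ and then $n$ large. $\square$

## 3. The Ritt condition

Since the corrections may be expansive, we replace contractivity by a resolvent bound. A bounded operator $X$ is called *$L$-Ritt* if $z-X$ is invertible and

$$\|(z-X)^{-1}\|\le\frac{L}{|z-1|}\qquad\text{for all }|z|\ge1,\ z\ne1. \tag{3.1}$$

For the use of this condition with orthogonal projections, see Badea and Seifert [2].

**Theorem 3.1** (Lyubich [13], Nagy and Zemánek [16]). *$X$ is $L$-Ritt for some $L$ if and only if*

$$\beta(X):=\sup_{n\ge1}\big(\|X^n\|+n\|X^n(I-X)\|\big)<\infty .$$

Applying this theorem to orthogonal direct sums shows that each of $\beta(X)$ and the best $L$ is bounded in terms of the other.

We need the fact that the Ritt constant of a high power depends only on the resolvent near $z=1$. The proof is the usual contour argument, with two constants kept apart.

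**Lemma 3.2.** *For each $L_0\ge1$ there is $L_1=L_1(L_0)$ with the following property. Let $L\ge L_0$ and $0<r\le1$. Suppose that $X$ is $L$-Ritt and that (3.1) holds with $L_0$ in place of $L$ when $|z-1|\le r$. Then $X^n$ is $L_1$-Ritt for all $n\ge n_0$, where $n_0$ depends only on $L_0,L,r$.*

*Proof.* Let $\epsilon(t)=|t|/(4L_0)$ for $0<|t|\le r$, and $\epsilon(t)=r/(4L)$ for $r<|t|\le\pi$. Since $|t|/2\le|e^{it}-1|\le|t|$, we have $\|(e^{it}-X)^{-1}\|\le1/(2\epsilon(t))$. A Neumann series gives

$$\|(se^{it}-X)^{-1}\|\le1/\epsilon(t)\qquad\text{for }1-\epsilon(t)\le s\le1.$$

For $n\ge2/r$ let $\Gamma$ consist of the arc $(1+1/n)e^{it}$, $|t|\le1/n$, the curves $(1-\epsilon(t))e^{it}$, $1/n<|t|\le\pi$, and the radial segments joining them. It encloses the spectrum, so

$$\|X^n\|+n\|X^n(I-X)\|\le\frac1{2\pi}\int_\Gamma|z|^n(1+n|1-z|)\,\|(z-X)^{-1}\|\,|dz|.$$

The part of $\Gamma$ with $|t|\le1/n$ has length $O(1/n)$, and the integrand there is $O(L_0n)$. The part with $1/n<|t|<r$ contributes at most a multiple of

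$$L_0\int_1^\infty(1+2s)e^{-s/(4L_0)}\,\frac{ds}{s}.$$

The rest contributes at most a multiple of $(1+2n)(L/r)e^{-nr/(4L)}$, and hence at most one for $n\ge n_0(L_0,L,r)$. Therefore

$$\|X^n\|+n\|X^n(I-X)\|\le C(L_0)\qquad\text{for all }n\ge n_0 .$$

For such $n$ and every $l\ge1$,

$$l\,\|X^{nl}(I-X^n)\|\le l\sum_{i=0}^{n-1}\|X^{nl+i}(I-X)\|\le C(L_0).$$

Thus $\beta(X^n)\le2C(L_0)$, and Theorem 3.1 applies. $\square$

## 4. A sup-inf estimate for nonsymmetric forms

### 4.1. Hypotheses on the subspace solvers

We assume that one of the following holds for all $j=1,\dots,J$.

**(H1)** *Damped solvers.* There is $\alpha\ge0$ with $\theta+\alpha<\pi/2$ such that, for $b=a_j$ and for $b=a_j'$,

$$|\arg b(v,v)|\le\alpha,\qquad\|v\|^2\le\omega\operatorname{Re}b(v,v),\qquad v\in V_j.$$

**(H2)** *Near symmetry.* We have $0<\omega<2$, $\tan\theta\le\sigma$, and for $u,v\in V_j$,

$$\|v\|^2\le\omega\operatorname{Re}a_j(v,v),\qquad
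\big|a_j'(u,v)-\overline{a_j(v,u)}\big|\le\sigma\big(\operatorname{Re}a_j(u,u)\,\operatorname{Re}a_j(v,v)\big)^{1/2}.$$

For symmetric $a$, the first inequality in (H2) is assumption (A2) of [19].

Under (H1) the small parameter is $\omega$, and the positive constants $C,c$ depend only on $\theta$ and $\alpha$. Under (H2) the small parameter is $\sigma$, and $C,c$ depend only on $\omega$. The words "sufficiently small" refer to thresholds with the same dependence.

**Lemma 4.1.** *Assume (H1) with $\omega$ sufficiently small, or (H2) with $\sigma$ sufficiently small. Then $D_j$ is invertible, $\|\cdot\|_j$ is an equivalent norm on $V_j$, and for $x,y\in V_j$ and $u\in V$,*

$$|\bar a_j(x,y)|\le C\|x\|_j\|y\|_j,\qquad\|x\|\le C\sqrt\omega\,\|x\|_j,\qquad\|T_j'u\|_j+\|T_j^\dagger u\|_j\le C\sqrt\omega\,\|u\|. \tag{4.1}$$

*Under (H1), moreover,*

$$|\arg\bar a_j(x,x)|\le\alpha+C\omega,\qquad\|T_j\|+\|T_j'\|\le C\omega. \tag{4.2}$$

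*Under (H2), moreover, $\|I-R_j\|\le1$ and*

$$|\operatorname{Im}\bar a_j(x,x)|\le C\sigma\|x\|_j^2,\quad\|(T_j'-T_j^\dagger)u\|_j\le C\sigma\|u\|,\quad\|T_j-R_j\|+\|T_j'-R_j^*\|\le C\sigma. \tag{4.3}$$

*Proof.* We drop the index $j$ on operators. In both cases $\|R\|\le\omega$.

Assume (H1). Then also $\|R'\|\le\omega$, and the numerical ranges of $R$ and $R'$ lie in $|\arg z|\le\alpha$. The operator $H=\operatorname{Re}(R+R')$ is positive and invertible on $V_j$, with $\|H\|\le2\omega$. On $V_j$ write

$$R=H^{1/2}ZH^{1/2},\qquad R'=H^{1/2}Z'H^{1/2},\qquad\bar R=H^{1/2}\bar ZH^{1/2}.$$

Then $\|Z\|,\|Z'\|\le\sec\alpha$ and $\operatorname{Re}(Z+Z')=I$. Furthermore

$$\|\bar Z-Z-Z'\|=\|Z'H^{1/2}\Pi AH^{1/2}Z\|\le C\omega.$$

For small $\omega$, therefore, $\operatorname{Re}\bar Z\ge\frac12I$, $\|\bar Z\|\le C$, and the numerical range of $\bar Z$ lies in $|\arg z|\le\alpha+C\omega$. In particular $\bar R$ and $D$ are invertible on $V_j$, and

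$$\bar a_j(x,y)=(\bar Z^{-1}H^{-1/2}x,H^{-1/2}y),\qquad\|x\|_j\simeq\|H^{-1/2}x\|.$$

Since $H^{-1/2}T'=Z'H^{1/2}\Pi A$ and $H^{-1/2}T^\dagger=Z^*H^{1/2}\Pi A^*$, both (4.1) and (4.2) follow.

Assume (H2). Let $S=\operatorname{Re}B\ge\omega^{-1}I$ and $[x]=\|S^{-1/2}B^*x\|$. From $\|S^{1/2}x\|^2=\operatorname{Re}(B^*x,x)$ and (H2),

$$\omega^{-1/2}\|x\|\le\|S^{1/2}x\|\le[x],\qquad\|S^{-1/2}(B'-B^*)x\|\le\sigma[x].$$

The operator $\hat D=S^{-1/2}DS^{-1/2}$ is within $3\sigma$ of the Hermitian operator $\hat D_0=2I-S^{-1}$, and $(2-\omega)I\le\hat D_0\le2I$. So $D$ is invertible for small $\sigma$. The form

$$\bar a_j(x,y)=(\hat D^{-1}S^{-1/2}B'x,\,S^{-1/2}B^*y)$$

differs by at most $C\sigma[x][y]$ from the Hermitian form $(\hat D_0^{-1}S^{-1/2}B^*x,\,S^{-1/2}B^*y)$. Hence $\|x\|_j\simeq[x]$, and the stated bounds on $\bar a_j$ and $\|x\|$ hold.

For $g\in V$ we have

$$[R^*g]=\|S^{-1/2}\Pi g\|\le\sqrt\omega\,\|g\|,\qquad[R'g-R^*g]=\|S^{-1/2}(B^*-B')R'g\|\le\sigma[R'g].$$

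For $\sigma\le\frac12$ this gives $[R'g-R^*g]\le2\sigma\sqrt\omega\,\|g\|$. Together with $\|A-I\|\le\sigma$, these bounds prove the rest of (4.1) and (4.3). Finally, $\|Rg\|^2\le\omega\operatorname{Re}(g,Rg)$ and $\omega<2$ give $\|I-R\|\le1$. $\square$

### 4.2. Main result

Define

$$c_W=\sup_{\|v\|=1}\ \inf_{\substack{v_0+\dots+v_J=v\\ v_j\in V_j}}\ \sum_{j=1}^J2^{j-J}\|v_j\|_j^2,\qquad n_*=\inf\{n\ge1:\|E^n\|\le\tfrac12\},$$

with $\inf\emptyset=\infty$. By the open mapping theorem, $c_W$ is finite if and only if $\sum_jV_j$ is closed.

**Theorem 4.2.** *There are positive thresholds $\omega_0(\theta,\alpha)$ and $\sigma_0(\omega)$ with the following property. Assume (H1) with $\omega\le\omega_0$, or (H2) with $\sigma\le\sigma_0$. Then:*

1. *$\|E^n\|+n\|E^n(I-E)\|\le C$ for $n\ge1$, and $E^nv\to0$ for every $v\in V$.*
2. *$n_*$ is finite if and only if $c_W$ is finite, and*

$$c\,(1+c_W)\le n_*\le C\,(1+c_W),\qquad\|E^n\|\le C\exp\Big(-\frac{c\,n}{1+c_W}\Big). \tag{4.4}$$

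*The constants depend only on $\theta,\alpha$ under (H1), and only on $\omega$ under (H2).*

Exact solvers satisfy (H2) with $\omega=1$ and $\sigma=2\tan\theta$, and for them $\|\cdot\|_j=\|\cdot\|$. This gives the following contrast with Proposition 2.2.

**Corollary 4.3.** *There is an absolute constant $\theta_0>0$ such that, if $\theta\le\theta_0$, the W-cycle with exact solvers converges strongly for every finite family of closed subspaces with dense sum, and (1.3) holds with absolute constants. If two such forms satisfy $\operatorname{Re}a(v,v)\le\operatorname{Re}b(v,v)\le\kappa\operatorname{Re}a(v,v)$, then their values of $n_*$ differ by at most a factor $C\kappa$.*

*Remark.* The restrictions in Theorem 4.2 cannot be omitted. Take $V=V_1=\mathbb C$, $V_0=\{0\}$, $A=1+i\tan\theta$ and $B_1=B_1'=\omega^{-1}(1-i\tan\alpha)$. Then $|E_1|<1$ exactly when

$$\omega<\frac{2\cos\theta\,\cos(\theta+\alpha)}{\cos\alpha}.$$

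So the angle condition in (H1) is sharp, and damping is necessary. With exact solvers on two orthogonal lines and the operator $A_+$ of §2.3, $E_1$ has the eigenvalue $-\tan^2\theta$. So Corollary 4.3 needs a bound on $\theta$.

The proof of Theorem 4.2 occupies the rest of this section. Throughout, the conclusions of Lemma 4.1 are in force.

### 4.3. An identity on the product space

Let $\widetilde V_k=V_0\times\dots\times V_k$, and let $\Sigma x=x_0+\dots+x_k$. For $x,y\in\widetilde V_k$ put $u_j=x_0+\dots+x_j$ and $w_j=y_0+\dots+y_j$. If $I+E_j$ is invertible for all $j<k$, define

$$
\begin{aligned}
F_k(x,y)=2^{-k}a(x_0,y_0)+\sum_{j=1}^k2^{j-k}\Big[&\bar a_j\big(x_j+T_j'u_{j-1},\ y_j+T_j^\dagger w_{j-1}\big)\\
&+\tfrac12a\big((I+E_{j-1})^{-1}u_{j-1},\,w_{j-1}\big)\Big].
\end{aligned}\tag{4.5}
$$

Let $\mathcal F_k$ be the operator of this form on $\widetilde V_k$.

**Lemma 4.4.** *If $I+E_j$ is invertible for all $j<k$, then $\mathcal F_k$ is invertible and*

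$$I-E_k=\Sigma\,\mathcal F_k^{-1}\Sigma^*A. \tag{4.6}$$

The proof combines the block factorization of two-level methods [9, 18] with the partial fraction formula $2(1-t^2)^{-1}=(1-t)^{-1}+(1+t)^{-1}$. The latter device is familiar from Pearcy's proof of the power inequality [17].

*Proof.* For $k=0$, (4.6) is the definition of $P_0$. Assume it for $k-1$, and let $\Sigma$ denote summation on $\widetilde V_{k-1}$. Set

$$X=\Sigma\mathcal F_{k-1}^{-1}\Sigma^*,\qquad G=A(I+E_{k-1})^{-1},\qquad\mathcal G=\tfrac12(\mathcal F_{k-1}+\Sigma^*G\Sigma).$$

Since $XA=I-E_{k-1}$, the operator $I+XG=2(I+E_{k-1})^{-1}$ is invertible. By the Woodbury formula, $\mathcal G$ is invertible and

$$\Sigma\mathcal G^{-1}\Sigma^*A=2(I+XG)^{-1}XA=I-E_{k-1}^2.$$

On $V_k\times\widetilde V_{k-1}$, the definition (4.5) reads

$$\mathcal F_k=\begin{pmatrix}I&0\\ \Sigma^*AR_k&I\end{pmatrix}\begin{pmatrix}\bar B_k&0\\0&\mathcal G\end{pmatrix}\begin{pmatrix}I&T_k'\Sigma\\0&I\end{pmatrix}.$$

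Hence $\mathcal F_k$ is invertible, and the right side of (4.6) equals

$$\bar T_k+(I-T_k')\,\Sigma\mathcal G^{-1}\Sigma^*A\,(I-T_k)=I-(I-T_k')E_{k-1}^2(I-T_k).\qquad\square$$

In particular, for $g\in V$ and $x=\mathcal F_k^{-1}\Sigma^*Ag$,

$$\Sigma x=(I-E_k)g,\qquad F_k(x,y)=a(g,\Sigma y)\quad\forall y\in\widetilde V_k. \tag{4.7}$$

The weights in (4.5) control the partial sums. For $k\ge1$ write

$$|x|^2=\sum_{j=1}^k2^{j-k}\|x_j\|_j^2,\qquad Q_k(x,y)=\sum_{j=1}^k2^{j-k}\bar a_j(x_j,y_j).$$

Then $(|x|^2+\|\Sigma x\|^2)^{1/2}$ is an equivalent norm on $\widetilde V_k$. We have $u_j=\Sigma x-\sum_{i>j}x_i$ and $\sum_{l\ge1}2^{-l/2}=1+\sqrt2$. Young's convolution inequality and (4.1) therefore give

$$\sum_{j=0}^{k-1}2^{j-k}\|u_j\|^2\le2\|\Sigma x\|^2+12\sum_{j=1}^k2^{j-k}\|x_j\|^2\le C\big(\omega|x|^2+\|\Sigma x\|^2\big). \tag{4.8}$$

Suppose that $\|(I+E_j)^{-1}\|\le L$ for $j<k$, with $L\ge1$. Expanding (4.5) and using (4.1) and (4.8), we obtain

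$$|F_k(x,y)-Q_k(x,y)|\le C_1L\,\big(\omega|x|^2+\|\Sigma x\|^2\big)^{1/2}\big(\omega|y|^2+\|\Sigma y\|^2\big)^{1/2}, \tag{4.9}$$

where $C_1\ge1$ is independent of $k$ and $L$.

*Remark.* For a symmetric form, exact solvers and a closed sum, (1.3) already follows with explicit constants. Here $0\le E_j\le I$, and the term in $\bar a_j$ in $F_J(x,x)$ is $\|P_ju_j\|^2$. From $\|x_j\|^2\le5(\|P_ju_j\|^2+\frac14\|u_{j-1}\|^2)$ and (4.8),

$$\tfrac15|x|^2\le F_J(x,x)\le5\|\Sigma x\|^2+24|x|^2 .$$

As in [19, Lemma 2.4], (4.6) gives $((I-E)^{-1}v,v)=\inf_{\Sigma x=v}F_J(x,x)$. Thus

$$c_W/5\le(1-\|E\|)^{-1}\le5+24c_W .$$

Without symmetry, the difficulty is to bound $(I+E_j)^{-1}$ uniformly in $j$. The next lemma bounds the resolvent near $z=1$. Its constant $L_0$ does not depend on $\Lambda$, and this is what closes the induction in §4.4.

**Lemma 4.5.** *Let $k\ge1$, let $I+E_j$ be invertible for $j<k$, and let $\Lambda\ge1$, $\gamma>0$, $0<\delta\le\pi/4$. Suppose that for each $x\in\widetilde V_k$ there is $q\in\mathbb C$ with*

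$$|F_k(x,x)-q|\le\Lambda\|\Sigma x\|^2,\qquad|q|\ge\gamma|x|^2,\qquad|\arg q|\le\tfrac\pi2-\theta-2\delta. \tag{4.10}$$

*Put $L_0=1+2\sec\theta/\sin\delta$ and $r=\sin\delta/(2\Lambda)$. Then $z-E_k$ is invertible and $\|(z-E_k)^{-1}\|\le L_0/|z-1|$ whenever $|z|\ge1$ and $0<|z-1|\le r$.*

*Proof.* Let $\mu=z-1$ and $v=\Sigma x$. Since $\operatorname{Re}\mu\ge-|\mu|^2/2$ and $|\mu|\le\delta$, we have $|\arg\mu|\le\pi/2+\delta$. The arguments of $\mu q$ and $a(v,v)$ therefore differ by at most $\pi-\delta$, so

$$|\mu q+a(v,v)|\ge\sin\delta\,\max\{|\mu q|,\|v\|^2\}.$$

As $|\mu|\Lambda\le\frac12\sin\delta$, it follows that

$$|\mu F_k(x,x)+a(v,v)|\ge\tfrac12\sin\delta\,\max\{\gamma|\mu|\,|x|^2,\ \|v\|^2\}.$$

Hence $\mathcal H=\mu\mathcal F_k+\Sigma^*A\Sigma$ is invertible. Testing $\mathcal Hx=\Sigma^*Ag$ with $x$ gives $\|\Sigma\mathcal H^{-1}\Sigma^*A\|\le2\sec\theta/\sin\delta$. By (4.6) and the Woodbury formula,

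$$(z-E_k)^{-1}=\mu^{-1}\big(I-\Sigma\mathcal H^{-1}\Sigma^*A\big).\qquad\square$$

### 4.4. Damped solvers

**Lemma 4.6.** *Under (H1) with $\omega$ sufficiently small, all $E_k$ are $L$-Ritt, and (4.10) holds for all $k\ge1$. The constants $L,\Lambda,\gamma,\delta$ depend only on $\theta$ and $\alpha$.*

*Proof.* We fix the constants in the following order.

- Let $\delta=\frac14(\frac\pi2-\theta-\alpha)$, and let $L_0$ be as in Lemma 4.5.
- Take $L_1(L_0)$ from Lemma 3.2, enlarged so that $L_1\ge\max\{L_0,\,1+3\sec\theta\}$.
- Put $L=2L_1$, $\Lambda=C_1L$ and $r=\sin\delta/(2\Lambda)$.
- Choose $m\ge1$ with $2^m\ge n_0(L_0,L,r)$.

None of these depends on $\omega$, which is chosen last.

Since $(z-E_0)^{-1}=(z-1)^{-1}(I-P_0)+z^{-1}P_0$, the operator $E_0$ is $L_1$-Ritt. Let $k\ge1$, and assume that $E_0,\dots,E_{k-1}$ are $L$-Ritt. Then $\|(I+E_j)^{-1}\|\le L$ and $\beta(E_j)\le C(L)$ for $j<k$.

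*Near $z=1$.* Let $1\le l\le k$ and $x\in\widetilde V_l$. We have $\operatorname{Re}Q_l(x,x)=|x|^2$. By (4.2), $|\arg Q_l(x,x)|\le\alpha+\delta$ for small $\omega$. If also $C_1L\omega\le\sin\delta$, then (4.9) provides a number $q$ with

$$|q-Q_l(x,x)|\le\sin\delta\,|x|^2,\qquad|F_l(x,x)-q|\le\Lambda\|\Sigma x\|^2.$$

Then $|q|\ge(1-\sin\delta)|x|^2$ and $|\arg q|\le\alpha+2\delta=\frac\pi2-\theta-2\delta$. This is (4.10), and Lemma 4.5 gives

$$\|(z-E_l)^{-1}\|\le\frac{L_0}{|z-1|}\qquad\text{for }|z|\ge1,\ \ 0<|z-1|\le r,\ \ 1\le l\le k. \tag{4.11}$$

*Away from $z=1$.* Let $l=\max\{k-m,0\}$ and $Y=E_l^{2^{k-l}}$. If $l=0$, then $Y=E_0$. Otherwise $Y=E_l^{2^m}$, and Lemma 3.2 applies to $E_l$ by (4.11) and the induction hypothesis. In both cases $Y$ is $L_1$-Ritt.

By (1.1) and (4.2), $\|E_j-E_{j-1}^2\|\le C(L)\omega$ for $1\le j\le k$. Hence

$$\|E_k-Y\|\le\sum_{j=l+1}^k\big\|E_j^{2^{k-j}}-(E_{j-1}^2)^{2^{k-j}}\big\|\le C(L,m)\,\omega .$$

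Take $\omega$ so small that the right side is at most $r/(2L_1)$. For $|z|\ge1$ and $|z-1|\ge r$ we have $\|(z-Y)^{-1}\|\le L_1/r$. A Neumann series then gives

$$\|(z-E_k)^{-1}\|\le\frac{2L_1}{|z-1|}=\frac L{|z-1|}.$$

With (4.11), this shows that $E_k$ is $L$-Ritt. None of the restrictions on $\omega$ involves $k$. $\square$

### 4.5. Nearly symmetric forms

**Lemma 4.7.** *Under (H2) with $\sigma$ sufficiently small, all $E_k$ are $L$-Ritt, and (4.10) holds for all $k\ge1$. The constants $L,\Lambda,\gamma,\delta$ depend only on $\omega$.*

*Proof.* For an operator $X$ define the Hermitian operators $X^\pm=2\operatorname{Re}(e^{\pm i\pi/3}X)$. Thus $I^\pm=I$. Expanding in real and imaginary parts gives

$$(X^2)^\pm=(X^\pm)^2-\tfrac13(X^+-X^-)^2.$$

Suppose $\|X^+\|,\|X^-\|\le s$. For a unit vector $g$ and $t=\|X^\pm g\|$, it follows that

$$((X^2)^\pm g,g)\ge t^2-\tfrac13(t+s)^2\ge-\tfrac12s^2. \tag{4.12}$$

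We prove by induction that

$$-\tfrac34I\le E_k^\pm\le\tfrac{11}{10}I. \tag{4.13}$$

For $k=0$ this follows from $\|P_0-\Pi_0\|\le\sigma$. Assume it for all $j<k$. Then $\|E_j\|\le2$ and $\|(I+E_j)^{-1}\|\le4$ for these $j$.

*The lower bound.* By (4.3),

$$\|E_k-(I-R_k)^*E_{k-1}^2(I-R_k)\|\le C\sigma.$$

Since $\|I-R_k\|\le1$, (4.12) gives $E_k^\pm\ge-(0.605+C\sigma)I\ge-\frac34I$ for small $\sigma$. We also obtain $\|E_k\|\le5$.

*The upper bound.* For $j<k$ and $u=(I+E_j)y$,

$$2\operatorname{Re}\,e^{\pm i\pi/3}\big((I+E_j)^{-1}u,u\big)=\big((I+E_j^\mp)y,y\big)\ge\tfrac14\|y\|^2\ge\tfrac1{36}\|u\|^2.$$

Replacing the inner product on the left by $a$ changes it by at most $C\sigma\|u\|^2$. Put $p_j=x_j+T_j'u_{j-1}$. By (4.1) and (4.3), the term in $\bar a_j$ in $F_k(x,x)$ differs from $\|p_j\|_j^2$ by at most $C\sigma(\|p_j\|_j^2+\|u_{j-1}\|^2)$. We may assume $\theta\le\pi/6$, so that $\operatorname{Re}e^{\pm i\pi/3}a(x_0,x_0)\ge0$. For small $\sigma$, therefore,

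$$\operatorname{Re}\,e^{\pm i\pi/3}F_k(x,x)\ge c\sum_{j=1}^k2^{j-k}\big(\|p_j\|_j^2+\|u_{j-1}\|^2\big)\ge c\,|x|^2. \tag{4.14}$$

The last step uses $\|x_j\|_j\le\|p_j\|_j+C\|u_{j-1}\|$.

By (4.7) and (4.14), $\operatorname{Re}e^{\pm i\pi/3}a(g,(I-E_k)g)\ge0$ for all $g\in V$. As $\|N\|\le\sigma$ and $\|I-E_k\|\le6$, this yields

$$E_k^\pm\le(1+12\sigma)I. \tag{4.15}$$

For small $\sigma$ this completes the induction.

*The resolvent.* By (4.14), condition (4.10) holds with $q=F_k(x,x)$, $\Lambda=1$ and $\delta=\pi/12$. Lemma 4.5 gives the Ritt bound for $|z-1|\le r$, with $r$ absolute.

By (4.13) and (4.15), the numerical range of $E_k$ lies within distance $C\sigma$ of the rhombus with vertices

$$1,\qquad-\tfrac34,\qquad\tfrac18\pm\tfrac{7i}{8\sqrt3}.$$

Apart from the vertex $1$, this rhombus lies in the open unit disk. So, for small $\sigma$, every $z$ with $|z|\ge1$ and $|z-1|\ge r$ is at distance at least $c|z-1|$ from the numerical range. This gives the Ritt bound for the remaining $z$. The operator $E_0$ was treated in the proof of Lemma 4.6. $\square$

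### 4.6. Proof of Theorem 4.2

By Lemma 4.6 or 4.7 and Theorem 3.1, we have $\beta(E)\le C$. Put $\|x\|_*^2=|x|^2+\|\Sigma x\|^2$. From (4.1), (4.9) and (4.10),

$$|F_J(x,y)|\le C\|x\|_*\|y\|_*,\qquad\|x\|_*^2\le C\big(|F_J(x,x)|+\|\Sigma x\|^2\big).$$

Given $g\in V$, let $x=\mathcal F_J^{-1}\Sigma^*Ag$. These bounds, (4.7) and $\|E\|\le C$ give

$$\|x\|_*^2\le C\|g\|\,\|(I-E)g\|, \tag{4.16}$$

$$|a(g,\Sigma y)|^2\le C\|g\|\,\|(I-E)g\|\,\|y\|_*^2\qquad\forall y\in\widetilde V_J. \tag{4.17}$$

If $Eg=g$, then (4.17) and the density of $\sum_jV_j$ give $g=0$. By the mean ergodic theorem for power bounded operators, the range of $I-E$ is dense. On that range $E^n\to0$ strongly, because $\|E^n(I-E)\|\le C/n$. Power boundedness extends this to $V$, which proves (1).

Suppose $c_W<\infty$. In (4.17) take the infimum over all $y$ with $\Sigma y=g$. This gives

$$\|g\|\le C(1+c_W)\|(I-E)g\|.$$

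Replacing $g$ by $E^ng$, we obtain $\|E^n\|\le C(1+c_W)/n$. Hence $n_*\le C(1+c_W)$.

Conversely, suppose $n_*<\infty$. Power boundedness gives $\|E^n\|\le C2^{-n/n_*}$. So $I-E$ is invertible and $\|(I-E)^{-1}\|\le Cn_*$. For a unit vector $v$ take $g=(I-E)^{-1}v$. Then $\Sigma x=v$, and (4.16) gives $1+|x|^2\le Cn_*$. Hence $1+c_W\le Cn_*$.

The exponential bound in (4.4) follows from $\|E^n\|\le C2^{-n/n_*}$ and the upper bound on $n_*$. $\square$

## 5. Applications to multigrid

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. Take nested, shape regular, quasi-uniform simplicial meshes of sizes $h_j\simeq2^{-j}h_0$, with no restriction on $h_0$. Let

$$V_0\subset\dots\subset V_J=V\subset H_0^1(\Omega)$$

be the spaces of continuous piecewise linear functions. Algorithm 2.1 is then the standard Galerkin W-cycle. We consider real forms

$$a(u,v)=\int_\Omega\mathbf s\nabla u\cdot\nabla v\,dx+n(u,v).$$

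Here $\mathbf s$ is symmetric and measurable, with eigenvalues in $[\Lambda_0,\Lambda_1]\subset(0,\infty)$. The form $n$ is any skew form with $|n(u,v)|\le\tan\theta\,\|u\|\|v\|$. It may come from a divergence-free convection field or from a nonsymmetric diffusion matrix, and it need not be of lower order.

For $v=\sum_pv_p\phi_p$, expanded in the nodal basis of $V_j$, put

$$\|v\|_{D,j}^2=\sum_p|v_p|^2\|\phi_p\|^2,$$

and let $(\cdot,\cdot)_{D,j}$ be the associated inner product. At most $d+1$ basis functions are nonzero on a simplex, so $\|v\|^2\le(d+1)\|v\|_{D,j}^2$.

Put $\kappa=\Lambda_1/\Lambda_0$. If $d=2$, we may instead let $\kappa$ be the largest such ratio on a single triangle of the coarsest mesh. Arbitrary jumps between these triangles are then allowed. In this section the constants may depend on $\Omega$ and on the mesh regularity.

**Lemma 5.1.** *Every $v\in V$ has a decomposition $v=\sum_{j=0}^Jv_j$, $v_j\in V_j$, with*

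$$\sum_{j=1}^J2^{j-J}\|v_j\|_{D,j}^2\le C\kappa\|v\|^2 .$$

*Proof.* Let $\pi_j$ be the $L^2$ projection onto $V_j$, and take $v_0=\pi_0v$ and $v_j=(\pi_j-\pi_{j-1})v$. The standard estimate $\|v-\pi_jv\|_{L^2}\le Ch_j|v|_{H^1}$ gives

$$\|v_j\|_{D,j}^2\le C\Lambda_1h_j^{-2}\|v_j\|_{L^2}^2\le C\kappa\|v\|^2 .$$

The weights $2^{j-J}$ sum to less than two.

For the variant with $d=2$, let $\pi_j$ be nodal interpolation. On each triangle $\tau$ of level $j$, the discrete Sobolev inequality gives (see [7, 20])

$$\|v-\pi_jv\|_{L^2(\tau)}^2\le C(J-j+1)\,h_j^2\,|v|_{H^1(\tau)}^2 .$$

Arguing separately on each coarsest triangle, we obtain $\|v_j\|_{D,j}^2\le C\kappa(J-j+2)\|v\|^2$. The weights absorb the factor $J-j+2$. $\square$

The local norms are estimated as follows. Suppose that $a_j$ and $a_j'$ are bounded by $b_1$ in the norm $\|\cdot\|_{D,j}$, and that $a_j+a_j'-a$ is coercive in this norm with constant $b_0$. Since $\bar B_j=B_jD_j^{-1}B_j'$, we have

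$$\|v\|_j^2\le b_1^2\,b_0^{-1}\|v\|_{D,j}^2. \tag{5.1}$$

### 5.1. Damped Jacobi smoothing

Take $a_j=a_j'=\eta^{-1}(\cdot,\cdot)_{D,j}$. This is one Jacobi step with damping factor $\eta$ before the coarse correction, and one after it.

**Theorem 5.2.** *For every $\theta<\pi/2$ there is $\eta_0>0$, depending only on $\theta$ and $d$, such that for $0<\eta\le\eta_0$,*

$$\|E^n\|\le C\exp(-c\,\eta\,n/\kappa).$$

*The constants depend on the form only through $\theta$, and they are independent of $J$, $h_0$ and $\eta$.**Proof.* Hypothesis (H1) holds with $\alpha=0$ and $\omega=(d+1)\eta$. If $\omega\le1$, we may take $b_0=b_1=\eta^{-1}$ in (5.1). Lemma 5.1 then gives $1+c_W\le C\kappa/\eta$, and Theorem 4.2 applies. $\square$

### 5.2. Gauss–Seidel smoothing

Now suppose that $n(u,v)=\int_\Omega\mathbf n\nabla u\cdot\nabla v\,dx$, where $\mathbf n$ is skew, measurable, and satisfies $|\mathbf s^{-1/2}\mathbf n\,\mathbf s^{-1/2}|\le\tan\theta$ almost everywhere. Number the nodes of each level arbitrarily. Let $a_j$ and $a_j'$ be given by the lower and upper triangular parts of the stiffness matrix, each including the diagonal. This is one undamped forward Gauss–Seidel step before the coarse correction, and one backward step after it.

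**Theorem 5.3.** *There is $\theta_d>0$, depending only on $d$, such that for $\theta\le\theta_d$,*

$$\|E^n\|\le C\exp(-c\,n/\kappa).$$

*The constants are independent of the coefficients, the numbering, $J$ and $h_0$.*

*Proof.* Put $t=(d+1)\tan\theta$, and assume $t\le\frac12$. The Cauchy–Schwarz inequality on each simplex gives

$$\sum_{p,q}|u_q|\,|v_p|\,|n(\phi_q,\phi_p)|\le t\,\|u\|_{D,j}\|v\|_{D,j}.$$

The same sum with $(\phi_q,\phi_p)$ in place of $n(\phi_q,\phi_p)$ is at most $(d+1)\|u\|_{D,j}\|v\|_{D,j}$. Consequently

$$2\operatorname{Re}a_j(v,v)\ge\|v\|^2+\tfrac12\|v\|_{D,j}^2,\qquad\big|a_j'(u,v)-\overline{a_j(v,u)}\big|\le2t\,\|u\|_{D,j}\|v\|_{D,j}.$$

Thus (H2) holds with $\omega=4(d+1)/(2d+3)<2$ and $\sigma=8t$. Since $a_j+a_j'-a=(\cdot,\cdot)_{D,j}$, we may take $b_0=1$ and $b_1=d+2$ in (5.1). Lemma 5.1 gives $1+c_W\le C\kappa$, and Theorem 4.2 applies once $8t\le\sigma_0(\omega)$. $\square$
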